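\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cS}{\mathcal S_N}
\newcommand{\cN}{\mathcal N}
\newcommand{\cG}{\mathcal G}
\newcommand{\cL}{\mathcal L}
\newcommand{\gs}{\nabla_{\mathrm{sp}}}
\newcommand{\de}{\mathrm d}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\err}{\mathrm{err}}

\title{Langevin Dynamics on the Sphere Escapes Strict Saddles\\ at a Dimension-Free Temperature}
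\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider Langevin dynamics on the sphere in $\R^N$, for any Hamiltonian whose derivatives up to order three obey the bounds typical of spin glasses. Sellke showed that at large constant inverse temperature $\beta$, it escapes saddles having order $N$ unstable directions. We prove that one unstable direction is enough. If $\beta$ is a large multiple of $\eps^{-3}$, then from any start the dynamics spends most of an interval of length $(\log N)^{O_\eps(1)}$ at points where the normalized gradient and \emph{every} Hessian eigenvalue are at most $\eps$. This temperature is optimal up to a constant. If $\beta$ is a small multiple of $\eps^{-3}$, a cone over the pure $3$-spin model traps the dynamics for exponential time, although every point of the trap has order $N$ eigenvalues above $\eps$. Without the bound on the third derivative, no constant $\beta$ suffices.
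\end{abstract}

\section{Introduction}

Let $\cS$ be the sphere of radius $\sqrt N$ in $\R^N$. Following \cite{Sel24}, a smooth function $H$ on the ball of radius $2\sqrt N$ is called \textbf{$C$-bounded} if
\begin{equation}\label{eq:bounded}
\|\nabla^jH(x)\|_{\rm op}\le CN^{1-j/2}\qquad\text{for all $x$ and }0\le j\le 3.
\end{equation}
Spherical spin glass Hamiltonians have this property with high probability. The Langevin dynamics for $H$ is
\begin{equation}\label{eq:sde}
\de x_t=\Big(\beta\gs H(x_t)-\frac{N-1}{2N}x_t\Big)\de t+P^\perp_{x_t}\,\de B_t,\qquad x_0\in\cS,
\end{equation}
where $P_x^\perp$ projects onto $x^\perp$ and $\gs$ is the Riemannian gradient. It is reversible for the Gibbs measure $\mu\propto e^{2\beta H}\de x$. We write $\lambda_1(x)\ge\dots\ge\lambda_{N-1}(x)$ for the eigenvalues of the Riemannian Hessian $\gs^2H(x)$.

Sellke \cite{Sel24} proved that in the pure $p$-spin model, the energy reached by \eqref{eq:sde} at large constant times tends to $E_\infty(p)=2\sqrt{(p-1)/p}$ as $\beta\to\infty$, as predicted in \cite{CK93}. His lower bound is a theorem about all $C$-bounded functions \cite[Theorem 1.2]{Sel24}. For $\beta\ge\beta_0(\eps,C)$, the dynamics climbs in bounded time to within $\eps N$ of the lowest energy of any point with
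\begin{equation}\label{eq:sellke}
\|\gs H(x)\|\le\eps\sqrt N,\qquad \lambda_{\lfloor\eps N\rfloor}(x)\le\eps,
\end{equation}
and remains above that level for exponential time. We ask how far this theorem can be improved.

\paragraph{Saddles of Small Index}
Condition \eqref{eq:sellke} treats a saddle with $o(N)$ unstable directions as a local maximum. In non-convex optimization one wants instead to control $\lambda_1$, and the general results that do so lower the temperature with the dimension. The algorithm of \cite{JNG+21} corresponds to $\beta\ge(\log N)^5$, as computed in \cite[Remark 1.6]{Sel24}, while \cite{ZLC17,CDT20} take $\beta$ polynomial in $N$. On unit spheres, Li and Erdogdu \cite{LE23} prove a log-Sobolev inequality under a Morse-type condition with no spurious optima, at inverse temperature cubic in the dimension. Constant $\beta$ in \eqref{eq:sde} corresponds to linear growth in their normalization.

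Sellke's remark suggests that controlling all eigenvalues must cost at least a logarithm of the dimension. For the running time this is true. There is also a reason to expect it for the temperature. A single unstable direction needs time of order $\beta^{-1}\log N$ to amplify the noise to a macroscopic size. Unless $\beta\gtrsim\log N$, diffusion along flat directions can meanwhile carry $x_t$ across the sphere, so that the original direction is no longer unstable. We show that the dynamics escapes nevertheless, and we find the temperature at which this stops being true.

\subsection{Our Results}

\begin{definition}
A point $x\in\cS$ is an \textbf{$(\eps,k)$-local maximum} if $\|\gs H(x)\|\le\eps^2\sqrt N$ and $\lambda_k(x)\le\eps$. The minimum of $H/N$ over such points is denoted $E_*(\eps,k)$.
\end{definition}

\paragraph{Statement of the Escape Theorems}
Our main result assumes nothing about the critical points of $H$, which may be degenerate or exponentially numerous.

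\begin{theorem}\label{thm:fast}
For every $C$ there is $K$, and for every $\eps\in(0,1]$ there are $q,N_0$ depending on $(C,\eps)$, such that the following holds. Let $N\ge N_0$, $K\eps^{-3}\le\beta\le N$ and $T=(\log N)^q$. For every $C$-bounded $H$ and every $x_0\in\cS$,
\begin{align}
\frac1T\int_0^T\P\Big[\|\gs H(x_t)\|\le\eps\sqrt N\ \text{ and }\ \lambda_1(x_t)\le\eps\Big]\de t&\ge1-\frac1{\log N},\label{eq:fast1}\\
\P\Big[\inf_{t\in[T,T+e^N]}H(x_t)/N\ge E_*(\eps,1)-\frac{K\log\beta}{\beta}\Big]&\ge1-\frac1{\log N}.\label{eq:fast2}
\end{align}
\end{theorem}

An exponentially small failure probability takes longer, by an amount that depends on the index.

\begin{theorem}\label{thm:exp}
For every $C$ there is $K$ such that the following holds. Let $\eps\in(0,1]$, $\beta\ge K\eps^{-3}$, $N\ge40$, $1\le k<N$ and $T_0=KN/(\eps k)$. For every $C$-bounded $H$ and every $x_0\in\cS$,
\[
\P\Big[\inf_{t\in[T_0,T_0+e^N]}H(x_t)/N\ge E_*(\eps,k)-\frac{K\log\beta}{\beta}\Big]\ge1-e^{-N}.
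\]
\end{theorem}

The case $k=\lfloor\eps N\rfloor$ gives \cite[Theorem 1.2]{Sel24} with $\beta_0=O(\eps^{-3})$ and $T_0=O(\eps^{-2})$. The original proof passes through Gr\"onwall factors that are exponential in $1/\eps$.

\paragraph{Statement of the Lower Bounds}
At inverse temperature $\beta$, the theorems above involve local maxima with curvature tolerance $\beta^{-1/3}$ and gradient tolerance $\beta^{-2/3}$. Both exponents are optimal, and the third derivative bound is needed.

\begin{theorem}\label{thm:trap}
There are absolute constants $C,c>0$ such that the following holds for $\beta\ge C$ and $N\ge N_0(\beta)$. In each case below there exist a smooth $H$ with the stated property and $x_0\in\cS$ such that
\begin{equation}\label{eq:trap}
\P\Big[\sup_{t\le e^{cN}}H(x_t)\le N\Big]\ge1-e^{-cN}.
\end{equation}
\begin{enumerate}[label=(\alph*)]
\item $H$ is $C$-bounded, and every $x$ with $H(x)\le2N$ has $\|\gs H(x)\|\ge\sqrt N$ or $\lambda_{\lfloor cN\rfloor}(x)\ge c\beta^{-1/3}$.
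\item $H$ obeys \eqref{eq:bounded} for $j\le2$, and every $x$ with $H(x)\le2N$ has $\|\gs H(x)\|\ge\sqrt N$ or $\lambda_{\lfloor cN\rfloor}(x)\ge c$.
\item $H$ is $C$-bounded, and every $x$ with $H(x)\le2N$ has $\|\gs H(x)\|\ge c\beta^{-2/3}\sqrt N$ or $\lambda_{N-1}(x)\ge1$.
\end{enumerate}
\end{theorem}

By part (a), the conclusions of Theorems \ref{thm:fast} and \ref{thm:exp} and of \cite[Theorem 1.2]{Sel24} all fail when $\eps<c\beta^{-1/3}$. Thus for large $C$, the worst-case time needed to reach an approximate local maximum drops from exponential to polylogarithmic as $\beta\eps^3$ goes from a small constant to a large one.

The running times are limited by a simpler example. For fixed $\eps\le1/4$ and large fixed $\beta$, it shows that Theorem \ref{thm:fast} needs $T\gtrsim\log N$, and that the order $N/k$ in Theorem \ref{thm:exp} is exact.

\begin{proposition}\label{prop:time}
Let $\eps\le1/4$, $k\le N/4$ and $H(x)=\eps\sum_{i\le k}x_i^2$. Then $E_*(\eps,k)\ge0.9\eps$. If $H(x_0)=0$, then for all $t$,
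\[
\P[H(x_t)/N\le\eps/2]\ge\max\Big(\tfrac12e^{-2\beta\eps kt},\ 1-\tfrac{2kt}Ne^{4\beta\eps t}\Big).
\]
\end{proposition}

\begin{remark}
We do not determine the best exponent $q$, and we treat only continuous time. For the pure $p$-spin model the limiting energy $E_\infty$ found in \cite{Sel24} is already exact; our results concern the general theorem behind it.
\end{remark}

\paragraph{On the Proofs}
Theorem \ref{thm:exp} follows from a Hardy inequality for $\mu$. We condition on a noisy observation $z$ of the state, as in stochastic localization \cite{Eld13}, and integrate by parts along the unstable directions of the Hessian at $z$. The observation carries order $N$ bits, but it changes the curvature in each direction by only a constant. This is why one direction suffices.

For $k=1$ this gives time $O(N)$, and Theorem \ref{thm:fast} needs another idea. The time-averaged law of the dynamics has small relative Fisher information, as in \cite{BCE+22,LMR+24}. Its paths are therefore close to reversible in relative entropy, a principle used in \cite{CDK97} to bound violations of the fluctuation-dissipation theorem. As in \cite{JGN+17}, we follow two trajectories that differ initially along the top eigenvector. Near reversibility implies that a suitable projection of their difference grows in the next unit of time almost as much as it did in the last. The projection has rank $o(N)$, which makes the errors summable over $\log N$ steps. The initial growth thus persists however the unstable directions rotate, until the trajectories separate faster than a nearly reversible path can move.

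The traps in Theorem \ref{thm:trap} are entropic, like the barriers of \cite{BGJ20,BMNW23}. The difficulty is to have many unstable directions at \emph{every} point of the trap. We obtain them from the uniform Hessian estimate that underlies the threshold $E_\infty(3)$.

\subsection{Notations and Technical Preliminaries}

The letter $K$ denotes constants depending only on $C$, and $K'$ constants depending on $(C,\eps)$. Matrix norms are operator norms, except for the Frobenius norm $\|\cdot\|_F$. We write $\de x$ for the uniform probability measure on $\cS$, $\cL=\frac12\Delta+\beta\la\gs H,\gs\,\cdot\,\ra$ for the generator, and $\mathsf P_t$ for the semigroup.

For $z\in\cS$ and $y\in z^\perp$ with $\|y\|\le\sqrt N/2$, set
\[
\pi_z(y)=y+\sqrt{1-\|y\|^2/N}\;z,\qquad h_z=H\circ\pi_z .
\]
The singular values of $D\pi_z$ lie in $[1,2/\sqrt3]$. By the chain rule and Weyl's inequality there is $L=L(C)\ge1$ such that $|\lambda_j|\le L$, the maps $\gs H$ and $\sqrt N\lambda_j$ are $L$-Lipschitz, and
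\begin{equation}\label{eq:chart}
\|\nabla^2h_z(y)-\gs^2H(z)\|\le L\|y\|/\sqrt N,\qquad|\lambda_j(\pi_z(y))-\lambda_j(z)|\le L\|y\|/\sqrt N.
\end{equation}
By Girsanov's theorem and It\^o's formula, the law of $(x_s)_{s\le t}$ relative to spherical Brownian motion has density
\begin{equation}\label{eq:girsanov}
\exp\Big(\beta H(x_t)-\beta H(x_0)-\frac12\int_0^t\big(\beta\Delta H+\beta^2\|\gs H\|^2\big)(x_s)\,\de s\Big).
\end{equation}

\begin{lemma}\label{lem:warm}
Let $H$ be $C$-bounded and $\beta\ge1$. For every $g\ge0$ and $x\in\cS$,
\[
\mathsf P_{1/\beta}g(x)\le(K\beta)^Ne^{-\beta H(x)}\Big(\int g^2e^{2\beta H}\de x\Big)^{1/2}.
\]
In particular the density of $x_{1/\beta}$ relative to $\mu$ has $L^2(\mu)$ norm at most $e^{K\beta N}$.
\end{lemma}

\begin{proof}
Use \eqref{eq:girsanov}, the bound $|\Delta H|\le LN$, and Cauchy--Schwarz. It remains to bound the squared $L^2(\de x)$ norm of the spherical heat kernel at time $1/\beta$. Expanding in spherical harmonics, this is at most
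\[
\sum_{j\ge0}\binom{N+j-1}{j}e^{-j(j+N-2)/(N\beta)}\le\big(1-e^{-1/(2\beta)}\big)^{-N}\le(4\beta)^N.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:stay}
Let $H$ be $C$-bounded and $\beta\ge3$. From any $x_0$, with probability at least $1-\beta^{-N}$,
\[
\inf_{t\le\beta^N}H(x_t)\ge H(x_0)-KN\log\beta/\beta .
\]
\end{lemma}

\begin{proof}
Let $D=\{H\le H(x_0)-u\}$ and $t\ge1/\beta$. Since $\mathsf P_s$ contracts $L^2(\mu)$, Lemma \ref{lem:warm} with $g=\mathsf P_{t-1/\beta}1_D$ gives $\P[x_t\in D]\le(K\beta)^Ne^{-\beta u}$. Next, $\de H(x_t)=\frac12\Delta H\,\de t+\de M_t+\beta\,\de\la M\ra_t$ for a martingale $M$, and $\exp(-2\beta M-2\beta^2\la M\ra)$ is a martingale. So during an interval of length $1/\beta$, the energy falls more than $u+LN/\beta$ below its starting value with probability at most $e^{-2\beta u}$. Take $u=KN\log\beta/\beta$ and a union bound over the multiples of $1/\beta$ in $[0,\beta^N]$.
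\end{proof}

\section{A Hardy Inequality: Proof of Theorem \ref{thm:exp}}

Let $\cN(\eps,k)$ be the closed set of $x\in\cS$ for which some $(\eps,k)$-local maximum $x'$ satisfies
\[
\|x-x'\|\le4\sqrt{N/(\beta\eps)},\qquad|H(x)-H(x')|\le9N/\beta .
\]

\begin{proposition}\label{prop:hardy}
Let $H$ be $C$-bounded, $N\ge40$, $\eps\in(0,1]$ and $\beta\ge3072L^2\eps^{-3}$. Every Lipschitz $f$ vanishing on $\cN(\eps,k)$ satisfies
\[
\int\|\gs f\|^2\,\de\mu\ge\frac{\beta\eps k}{32}\int f^2\,\de\mu .
\]
\end{proposition}

\begin{proof}
Set $r=\eps/(4L)$, so that $\beta\eps r^2\ge192$. Draw $z$ uniformly from $\cS$. Then draw $y\in z^\perp$ with Lebesgue density $\kappa(y)\propto(1-s)_+^N$, where $s=\|y\|^2/(r^2N)$, and put $x=\pi_z(y)$. By rotational invariance $x$ is uniform and independent of $s$. With $Y=(1-s)^{-2}$, differentiation gives
\begin{equation}\label{eq:kappa}
\|\nabla\log\kappa\|^2\le4NY/r^2,\qquad\|\nabla^2\log\kappa\|\le4Y/r^2 .
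\end{equation}
The law of $s$ is $\mathrm{Beta}(\frac{N-1}2,N+1)$. For $j=\lfloor N/4\rfloor$ we get $\E Y^j=\prod_{i=1}^{2j}\big(1+\frac{(N-1)/2}{N+1-i}\big)\le4^j$, and hence
\begin{equation}\label{eq:Y}
N\,\E(Y-8)_+\le8N\,2^{-j}\le4 .
\end{equation}

Fix $z$, and let $U=2\beta h_z+\log\kappa$ and $f_z=f\circ\pi_z$. Let $0\preceq M\preceq I$ be a matrix on $z^\perp$ depending only on $z$. Expanding $\int\|M^{1/2}(\nabla f_z+\frac12f_z\nabla U)\|^2e^U\de y\ge0$ and integrating the cross term by parts,
\begin{equation}\label{eq:ibp}
\int\|\nabla f_z\|^2e^U\de y\ge\int Wf_z^2e^U\de y,\qquad W=\frac12\Tr(M\nabla^2U)+\frac14\la\nabla U,M\nabla U\ra .
\end{equation}
There is no boundary term because $\kappa$ vanishes to order $N$. We will choose $M$ so that for some $n(z)\in\{k,N\}$,
\begin{equation}\label{eq:W}
W\ge n(z)\Big(\frac{\beta\eps}4-\frac{3Y}{r^2}\Big)\qquad\text{whenever }x\notin\cN(\eps,k).
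\end{equation}
Write $A=\gs^2H(z)$.

\emph{Case 1: $\lambda_k(z)\ge\eps/2$.} Let $M$ project onto the top $k$ eigenvectors of $A$. By \eqref{eq:chart}, $\Tr(M\nabla^2h_z(y))\ge k\eps/4$. Together with \eqref{eq:kappa} this gives \eqref{eq:W} with $n(z)=k$.

\emph{Case 2: $\lambda_k(z)<\eps/2$.} Let $M=\eps(|A|+\eps I)^{-1}$ and $g=\nabla h_z(y)$. Then $\Tr(M\nabla^2h_z(y))\ge-2\eps N$. Using $\|a+b\|^2\ge\frac12\|a\|^2-\|b\|^2$ and \eqref{eq:kappa},
\[
W\ge\frac{\beta^2}2\la g,Mg\ra-2\beta\eps N-\frac{3NY}{r^2}.
\]
This gives \eqref{eq:W} with $n(z)=N$ unless $\la g,Mg\ra<6\eps N/\beta$. In that event we show $x\in\cN(\eps,k)$ by taking a Newton step. In an eigenbasis of $A$, with eigenvalues $a_i$,
\[
\sum_{|a_i|\ge\eps}\frac{g_i^2}{|a_i|}\le\frac{12N}\beta,\qquad\sum_{|a_i|<\eps}g_i^2\le\frac{12\eps N}\beta .
\]
Put $\xi_i=-g_i/a_i$ if $|a_i|\ge\eps$, and $\xi_i=0$ otherwise. Then $\|\xi\|^2\le12N/(\beta\eps)\le r^2N$ and $\|g+A\xi\|\le\eps r\sqrt N$. On the segment from $y$ to $y+\xi$, the Hessian of $h_z$ is within $2Lr=\eps/2$ of $A$. Therefore $x'=\pi_z(y+\xi)$ satisfies
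\[
\|\gs H(x')\|\le\tfrac32\eps r\sqrt N\le\eps^2\sqrt N,\qquad\lambda_k(x')\le\eps,\qquad|H(x')-H(x)|\le\frac{6N}\beta+\frac\eps4\|\xi\|^2\le\frac{9N}\beta .
\]
Also $\|x'-x\|\le2\|\xi\|/\sqrt3\le4\sqrt{N/(\beta\eps)}$. This proves \eqref{eq:W}.

Since $3/r^2\le\beta\eps/64$, the right side of \eqref{eq:W} is at least $\frac{\beta\eps}{64}\big(8k-N(Y-8)_+\big)$. By \eqref{eq:Y} and independence, $\E[W\mid x]\ge\beta\eps k/16$ off $\cN(\eps,k)$. Average \eqref{eq:ibp} over $z$ and use $\|\nabla f_z(y)\|^2\le2\|\gs f(x)\|^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exp}]
Let $\tau$ be the hitting time of $\cN(\eps,k)$. The Dirichlet form is $\frac12\int\|\gs f\|^2\de\mu$. By Proposition \ref{prop:hardy}, the semigroup killed at $\tau$ has norm at most $e^{-\beta\eps kt/64}$ on $L^2(\mu)$. With Lemma \ref{lem:warm} this gives
\[
\P[\tau>t]\le\exp\big(K\beta N-\beta\eps kt/64\big),
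\]
which is at most $e^{-2N}$ at $t=T_0$ if the constant in $T_0$ is large. We have $H(x_\tau)/N\ge E_*(\eps,k)-9/\beta$ and $T_0+e^N\le\beta^N$. Lemma \ref{lem:stay}, applied at time $\tau$, finishes the proof.
\end{proof}

\section{Fast Escape: Proof of Theorem \ref{thm:fast}}

In this section $C$ and $\eps$ are fixed, while $H$, $\beta$ and the initial law depend on $N$, which tends to infinity along some sequence. Put $\ell=\log N$. A sequence is \textbf{negligible} if it is $O(\ell^{-j})$ for every $j$, and \textbf{moderate} if it is $O(\ell^j)$ for some $j$. An event is \textbf{likely} if its complement has negligible probability. A random variable is negligible if it is likely to be bounded by some negligible sequence; a negligible first absolute moment suffices. All such estimates below are uniform in the time parameters, so we may use moderately many of them at once.

\subsection{Reduction to Nearly Stationary Laws}

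For a law $\nu=f\mu$ with $f$ smooth and positive, let $\mathcal I(\nu)=\int\|\gs\log f\|^2\de\nu$. This functional is convex, and
\begin{equation}\label{eq:debruijn}
\frac{\de}{\de t}\KL(\nu\mathsf P_t\,|\,\mu)=-\frac12\mathcal I(\nu\mathsf P_t).
\end{equation}
Call $\nu$ \textbf{nearly stationary} if $\sup_{t\ge0}\mathcal I(\nu\mathsf P_t)\le\eta\beta N$ for a negligible $\eta$. We may assume $\eta\ge1/N$. The Hardy inequality shows that such laws see few unstable directions.

\begin{lemma}\label{lem:few}
Fix $\gamma\in(0,1]$. Let $3072L^2\gamma^{-3}\le\beta\le N$, and let $x_0$ have a nearly stationary law. There is $d$ with $d/N$ negligible such that the following is likely, uniformly in $t$. Some $(\gamma,d)$-local maximum $x'$ has $\|x_t-x'\|\le\gamma\sqrt N/L$ and $|H(x_t)-H(x')|\le KN/\beta$. In particular $\|\gs H(x_t)\|\le2\gamma\sqrt N$ and $\lambda_d(x_t)\le2\gamma$.
\end{lemma}

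\begin{proof}
Let $d=\lceil\sqrt\eta N\rceil$ and $\theta(x)=\min\big(1,\beta\operatorname{dist}(x,\cN(\gamma,d))/\sqrt N\big)$. If $x_t$ has law $f\mu$, then Proposition \ref{prop:hardy} for $\theta\sqrt f$ gives
\[
\frac{\beta\gamma d}{32}\,\E\,\theta(x_t)^2\le\frac12\mathcal I(f\mu)+\frac{2\beta^2}N\le3\eta\beta N .
\]
So $\theta(x_t)<1$ is likely. It remains to note that $4/\sqrt{\beta\gamma}+1/\beta\le\gamma/L$.
\end{proof}

The main work is to replace $d$ by $1$.

\begin{proposition}\label{prop:main}
There is $K=K(C)$ such that the following holds for every fixed $\eps>0$. If $K\eps^{-3}\le\beta\le N$ and $x_0$ has a nearly stationary law, then $\lambda_1(x_0)\le\eps$ is likely.
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm:fast}]
Let $t$ be uniform on $[0,T]$ and independent of the dynamics. We claim that for some $q$ and all large $N$, with probability at least $1-1/(2\ell)$,
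\begin{equation}\label{eq:goal}
\|\gs H(x_t)\|\le\eps\sqrt N,\qquad\lambda_1(x_t)\le\eps,\qquad H(x_t)/N\ge E_*(\eps,1)-K/\beta .
\end{equation}
If not, there is a sequence of counterexamples with $N\to\infty$ and $q\to\infty$, along which $1/T$ is negligible. Let $\nu$ be the law of $x_{t+1/\beta}$. It is within $1/T$ of the law of $x_t$ in total variation. By Lemma \ref{lem:warm}, the law of $x_{1/\beta}$ has relative entropy at most $K\beta N$. Convexity and \eqref{eq:debruijn} then give $\mathcal I(\nu\mathsf P_u)\le K\beta N/T$ for all $u$, so $\nu$ is nearly stationary.

Apply Proposition \ref{prop:main} with $\eps/2$ and Lemma \ref{lem:few} with $\gamma=\eps/2$. The resulting point $x'$ has $\lambda_1(x')\le\eps$, so it is an $(\eps,1)$-local maximum. Hence \eqref{eq:goal} is likely, a contradiction.

The claim gives \eqref{eq:fast1}. For \eqref{eq:fast2}, apply Lemma \ref{lem:stay} at the first time the energy bound in \eqref{eq:goal} holds.
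\end{proof}

Proposition \ref{prop:main} is trivial for $\eps\ge L$. It therefore suffices to prove it for $\eps\le L$ assuming it for $2\eps$, with a constant $K$ independent of $\eps$. Let $\rho\le1/(12L^2)$ be a small constant depending only on $C$, to be chosen last. We take $K$ so large that Lemma \ref{lem:few} applies with $\gamma=\rho\eps/2$.

Rescale time by setting $X_t=x_{t/(\beta\eps)}$. With $\widetilde H(x)=H(\sqrt Nx/\|x\|)$ and $\sigma=(\beta\eps)^{-1/2}\le\rho\eps$,
\begin{equation}\label{eq:X}
\de X_t=b(X_t)\,\de t+\sigma P^\perp_{X_t}\de B_t,\qquad b(x)=\eps^{-1}\nabla\widetilde H(x)-\frac{\sigma^2(N-1)}{2N}x .
\end{equation}
The law of $X_t$ is nearly stationary for any sequence of times $t$. By Lemma \ref{lem:few} and the assumed case $2\eps$, it is likely, uniformly in $t$, that $X_t$ lies in
\[
\cG=\big\{x:\ \|\gs H(x)\|\le\rho\eps\sqrt N,\ \ \lambda_d(x)\le\rho\eps,\ \ \lambda_1(x)\le2\eps\big\}.
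\]
The Jacobian $Db$ is symmetric and $K/(\eps\sqrt N)$-Lipschitz on $\cS$. Extend $\gs^2H(x)$ by zero in the direction $x$. Homogeneity gives $\nabla^2\widetilde H=\gs^2H-(xg^\top+gx^\top)/N$ on $\cS$, where $g=\gs H(x)$. Hence
\begin{equation}\label{eq:Db}
\|Db(x)-\eps^{-1}\gs^2H(x)\|\le2\rho,\qquad x\in\cG .
\end{equation}
Fix a smooth $\psi\le3$ with $\psi(u)=u$ for $u\le2$, and define
\[
A(x)=\psi\big(Db(x)-\tfrac12I\big).
\]
Then $A\preceq3I$ everywhere. On $\cG$ we have $A=Db-\frac12I$, and at most $d$ eigenvalues of $A$ exceed $-1/4$.

\subsection{The Past Resembles the Future}

Let $S=\lceil8\log\ell\rceil$. We consider paths $\omega:[0,s]\to\cS$ of integer length $1\le s\le S$, with the supremum distance. Let $\P_x$ be the law of \eqref{eq:X} started at $x$. The future and the past at time $t$ are the paths
\[
\omega_t^+=(X_{t+u})_{0\le u\le s},\qquad\omega_t^-=(X_{t-u})_{0\le u\le s}\quad(t\ge s).
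\]
A scalar or matrix function of a path or a point is \textbf{regular} if its supremum norm and $\sqrt N$ times its Lipschitz constant are moderate. For a regular matrix function $F$ of paths, set
\[
\overline F(x)=\E_x[F(\omega)^\top F(\omega)].
\]
This is regular, because two solutions of \eqref{eq:X} with the same noise satisfy $\E\sup_{u\le s}\|X_u-X'_u\|^2\le e^{K's}\|X_0-X_0'\|^2$. Applying a fixed smooth function with compactly supported derivative to a symmetric matrix also preserves regularity, by Fourier inversion. In particular $A$ is regular, since $\|Db\|\le K'$.

We use the transport inequality for diffusions \cite{DGW04,Ust12}: for every law $\mathbb Q$ on paths and Lipschitz scalar $\Phi$,
\begin{equation}\label{eq:transport}
|\E_{\mathbb Q}\Phi-\E_x\Phi|\le e^{K's}\operatorname{Lip}(\Phi)\sqrt{\KL(\mathbb Q\,|\,\P_x)} .
\end{equation}
To see that $K'$ is dimension-free, realize $\mathbb Q$ by adding to $B$ an adapted drift $h$ with $\frac12\E\int\|h\|^2=\KL(\mathbb Q|\P_x)$. Compare with the solution without this drift, using It\^o's formula and Gr\"onwall's inequality. The only inputs are that $b$ is $K'$-Lipschitz, $\|\sigma P_x^\perp\|\le1$, and
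\begin{equation}\label{eq:proj}
\|P_x^\perp-P_{x'}^\perp\|_F\le2\|x-x'\|/\sqrt N .
\end{equation}
By \cite{BG99}, inequality \eqref{eq:transport} implies that a regular scalar function is subgaussian under $\P_x$, with variance proxy a moderate multiple of $1/N$.

A measurable family of subspaces $V(x)\subseteq\R^N$ is \textbf{thin} if $\sup_t\E\dim V(X_t)/N$ is negligible.

\begin{lemma}\label{lem:reflect}
Let $F$ be a regular matrix function of paths and let $V$ be thin. For either sign,
\[
\sup_{\xi\in V(X_t),\ \|\xi\|\le1}\Big|\|F(\omega_t^\pm)\xi\|^2-\la\xi,\overline F(X_t)\xi\ra\Big|
\]
is negligible. For the sign $+$, the same holds for any single $\xi$ with $\|\xi\|\le1$ that is determined by $X_0$ and the noise up to time $t$. Finally, it is likely that
\begin{equation}\label{eq:move}
\sup_{0\le u\le1}\|X_{t+u}-X_t\|\le4\rho\eps\sqrt N .
\end{equation}
\end{lemma}

\begin{proof}
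Let $X_t$ have law $f_t\mu$. By reversibility, $\omega_t^-$ has density $f_{t-s}(\omega_s)$ relative to the stationary path measure, whereas $\omega_t^+$ has density $f_t(\omega_0)$. So if $\mathbb Q_x$ is the law of $\omega_t^-$ given $X_t=x$, then by \eqref{eq:debruijn},
\begin{equation}\label{eq:production}
\E\,\KL(\mathbb Q_{X_t}|\,\P_{X_t})=\E\big[\log f_{t-s}(X_{t-s})-\log f_t(X_t)\big]\le s\eta N/\eps .
\end{equation}
Let $\Phi_x$ be scalar functions that are regular uniformly in $x$. By \eqref{eq:transport} and \eqref{eq:production}, the means of $\Phi_{X_t}(\omega_t^-)$ and $\Phi_{X_t}(\omega_t^+)$ differ negligibly.

For fixed $x$ and $\xi$, the variable $\|F(\omega)\xi\|^2-\la\xi,\overline F(x)\xi\ra$ is regular and centered under $\P_x$. The statement about a single vector follows from the Markov property. Now let $\Phi_x$ be the supremum of its absolute value over the unit ball of $V(x)$. A $\frac14$-net of size $9^{\dim V(x)}$ bounds $\E_x\Phi_x$ by a moderate multiple of $\sqrt{\dim V(x)/N}$. This proves the first statement for $\omega^+_t$, and hence for $\omega^-_t$.

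For \eqref{eq:move} we use the forward and backward decomposition of \cite{LZ88}. Let $Z_u(\omega)=\omega_u-\omega_0-\int_0^ub(\omega_v)\de v$ and $\Phi=N^{-1/2}\sup_{u\le1}\|Z_u\|$. Doob's inequality gives $\E_x\Phi\le2\sigma$. By concentration $(\Phi-2\sigma)_+$ has negligible mean on the future, and hence also on the past. The drift cancels in the identity
\[
2(X_{t+u}-X_t)=Z_u(\omega_t^+)-Z_1(\omega_{t+1}^-)+Z_{1-u}(\omega_{t+1}^-).
\]
Since $\sigma\le\rho\eps$, this gives \eqref{eq:move}.
\end{proof}

We now construct the thin family to which the lemma will be applied. For a path $\omega$, solve $\partial_uJ_u=A(\omega_u)J_u$ with $J_0=I$. Then $J_s$ is regular and $\|J_u\|\le e^{3u}$. Write $J(t+u,t)=J_u(\omega_t^+)$. Because $A$ is symmetric,
\begin{equation}\label{eq:transpose}
J_s(\omega_t^-)=J(t,t-s)^\top .
\end{equation}
Fix a smooth $\chi:\R\to[0,1]$ that equals $0$ on $(-\infty,3]$ and $1$ on $[4,\infty)$. Define the regular functions
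\[
\Pi_s(x)=\chi\big(e^{s/2}\,\overline{J_s}(x)\big),\qquad F_s(\omega)=\Pi_s(\omega_1)J_1(\omega),
\]
where $F_s$ acts on paths of length one. The part of a vector discarded by $\Pi_s$ is contracted over the next $s$ units of time:
\begin{equation}\label{eq:discard}
(I-\Pi_s)\,\overline{J_s}\,(I-\Pi_s)\preceq4e^{-s/2}I .
\end{equation}
From now on $V(x)$ is the span, over $1\le s\le S$, of the range of $\Pi_s(x)$ and the eigenvectors of $\overline{F_s}(x)$ with eigenvalue at least $e^{-S}$.

\begin{lemma}
The family $V$ is thin.
\end{lemma}

\begin{proof}
Let $A_+$ be the positive part of $A+\frac14I$. It has norm at most $4$, and rank at most $d$ on $\cG$. Hence $\E\|A_+(X_t)\|_F^2/N$ is negligible. The propagator of $A-A_+$ over time $s$ has norm at most $e^{-s/4}$. By Duhamel's formula it differs from $J_s$ by a matrix $R$ with $\|R\|_F\le e^{3s}\int_0^s\|A_+(\omega_u)\|_F\,\de u$. Therefore $\overline{J_s}(x)\preceq2e^{-s/2}I+2\E_x[R^\top R]$, and
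\[
\operatorname{rank}\Pi_s(x)\le2e^{s/2}\,\E_x\|R\|_F^2 .
\]
As $e^S$ is moderate, $\E\operatorname{rank}\Pi_s(X_t)/N$ is negligible. Finally $\overline{F_s}$ has at most $e^S\Tr\overline{F_s}$ eigenvalues in $[e^{-S},\infty)$, and $\E\Tr\overline{F_s}(X_t)\le e^6\,\E\operatorname{rank}\Pi_s(X_{t+1})$.
\end{proof}

\subsection{Two Coupled Trajectories}

Let $X_0'$ be at geodesic distance $1/N$ from $X_0$, in the direction of an eigenvector for $\lambda_1(X_0)$. Let $X'$ solve \eqref{eq:X} with the same Brownian motion as $X$. The Bakry--\'Emery curvature of $\cL$ is at least $-K\beta$. The reverse local Poincar\'e inequality \cite[Theorem 4.7.2]{BGL14} then gives $\|\gs\mathsf P_{1/(\beta\eps)}g\|\le K'\sqrt\beta\,\|g\|_\infty$. So the laws of $(X_t)_{t\ge1}$ and $(X_t')_{t\ge1}$ are within $K'/\sqrt N$ in total variation, and \eqref{eq:move} is also likely for $X'$ when $t\ge1$.

Define
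\[
v_t=e^{-t/2}(X_t'-X_t),\qquad m_t=\sup_{u\le t}\|v_u\|,\qquad\delta_t=\frac{e^{t/2}m_t}{\eps\sqrt N}.
\]
Then $\|X_t'-X_t\|\le\delta_t\eps\sqrt N$, and $\delta_u\le e^{-(t-u)/2}\delta_t$ for $u\le t$.

\begin{lemma}\label{lem:linear}
There is $K_1=K_1(C)$ such that the following is likely. For all integers $0\le t\le5\ell$ and $1\le s\le S$, and all $u\in[0,s]$ with $\delta_{t+u}\le1$,
\begin{equation}\label{eq:linear}
\|v_{t+u}-J(t+u,t)v_t\|\le\big(e^{K_1s}\delta_{t+u}+e^{-S}\big)\|v_t\| .
\end{equation}
\end{lemma}

\begin{proof}
By Taylor's theorem, $\de v_t=(A(X_t)+E_t)v_t\,\de t+\de M_t$, where
\[
\|E_t\|\le K\delta_t+K'1\{X_t\notin\cG\},\qquad\de M_t=\sigma e^{-t/2}(P^\perp_{X_t'}-P^\perp_{X_t})\,\de B_t .
\]
The time that $X$ spends outside $\cG$ during $[0,6\ell]$ is negligible. By \eqref{eq:proj} and the inequalities of Gr\"onwall and Doob, $\sup_{u\le S}\|M_{t+u}-M_t\|/\|v_t\|$ has second moment at most $e^{K'S}/N$, so it is negligible too.

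While $\delta\le1$, the propagator $\widetilde J$ of $A+E$ over time at most $s$ therefore has norm at most $e^{Ks}$, and $\|\widetilde J-J\|\le e^{Ks}\int\|E\|$. A pathwise integration by parts bounds $v_{t+u}-\widetilde J(t+u,t)v_t$ by a moderate multiple of the oscillation of $M$ on $[t,t+S]$. All negligible terms are eventually smaller than $e^{-S}$.
\end{proof}

Let $r>0$ be a small constant depending only on $C$, and let $\tau$ be the first integer with $\delta_\tau\ge r$. Since $m_t\ge1/(2N)$, we have $\tau\le4\ell$ for large $N$. By \eqref{eq:linear} with $s=1$ and continuity,
\begin{equation}\label{eq:step}
m_{t+1}\le Km_t,\qquad\delta_{t+1}\le K\delta_t\le1\qquad\text{for integers }t<\tau .
\end{equation}
In particular $\tau\to\infty$. Let $P_t$ project onto $V(X_t)$, and put
\[
n_t=\|P_tv_t\| .
\]
The next lemma is the key step: $n_t$ is almost log-convex, and it controls $\|v_t\|$. Its constants do not depend on $r$ or $\rho$. We write $\err(s,t)=e^{-s/4}+e^{K_1s}\delta_t$.

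\begin{lemma}\label{lem:convex}
For small enough $r$, it is likely that the following hold for all integers $t\ge0$ and $1\le s\le S$:
\begin{align}
n_t^2&\le n_{t-1}n_{t+1}+K\big(e^{-t/4}+\ell^{-2}+\delta_t^{1/K}\big)m_t^2&&(2\le t<\tau),\label{eq:convex}\\
\|v_{t+s}\|&\le\|J(t+s,t)\|\,n_t+K\,\err(s,t+s)\|v_t\|&&(t+s\le\tau),\label{eq:control}\\
m_t&\le K\big(\|v_0\|+\max\{n_0,\dots,n_t\}\big)&&(t\le\tau).\label{eq:m}
\end{align}
\end{lemma}

\begin{proof}
We work on the likely event that Lemma \ref{lem:linear} holds and that each of the moderately many uses of Lemma \ref{lem:reflect} below has error at most $e^{-S}$. Fix $s$, and write $\Pi^t=\Pi_s(X_t)$ and $u_t=\Pi^tv_t$. The range of $\Pi^t$ lies in $V(X_t)$. So $u_t\in V(X_t)$, $\Pi^t=\Pi^tP_t$, and $\|u_t\|\le n_t$.

\emph{Step 1: $u_t$ is close to $P_tv_t$.} Let $s\le t\le\tau$. Take a unit vector $\xi\in V(X_t)$ and set $\xi'=(I-\Pi^t)\xi\in V(X_t)$. By \eqref{eq:linear} and \eqref{eq:transpose},
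\[
\la\xi,v_t-u_t\ra=\la\xi',v_t\ra\le\la J_s(\omega_t^-)\xi',v_{t-s}\ra+\err(s,t)\,m_t .
\]
Lemma \ref{lem:reflect} and \eqref{eq:discard} give $\|J_s(\omega_t^-)\xi'\|\le3e^{-s/4}$. Since $u_t-\Pi^tu_t=\Pi^tP_t(v_t-u_t)$, we obtain
\begin{equation}\label{eq:step1}
\|u_t-\Pi^tu_t\|\le\|P_t(v_t-u_t)\|=\|P_tv_t-u_t\|\le K\,\err(s,t)\,m_t .
\end{equation}

\emph{Step 2: $u_t$ obeys a closed recursion.} Let $s\le t<\tau$ and $\zeta=v_t-u_t$. By the definition of $V$, we have $\overline{F_s}(X_t)\preceq e^6P_t+e^{-S}I$. The single vector case of Lemma \ref{lem:reflect} gives
\[
\|F_s(\omega_t^+)\zeta\|^2\le e^6\|P_t\zeta\|^2+2e^{-S}m_t^2 .
\]
By \eqref{eq:linear} and \eqref{eq:step}, $u_{t+1}$ is within $K\,\err(s,t)\,m_t$ of $F_s(\omega_t^+)v_t$. With \eqref{eq:step1} it follows that
\begin{equation}\label{eq:step2}
\|u_{t+1}-F_s(\omega_t^+)u_t\|\le K\,\err(s,t)\,m_t .
\end{equation}

\emph{Step 3: reflection at time $t$.} Let $s+1\le t<\tau$, and let $\approx$ denote equality up to $K\,\err(s,t)\,m_t^2$. By \eqref{eq:step2} at time $t-1$, then \eqref{eq:step1} at times $t$ and $t-1$, and then \eqref{eq:transpose},
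\[
\|u_t\|^2\approx\la u_t,\Pi^tJ(t,t-1)u_{t-1}\ra\approx\la u_t,J(t,t-1)\Pi^{t-1}u_{t-1}\ra=\la F_s(\omega_t^-)u_t,u_{t-1}\ra .
\]
The vector $u_t$ depends on the past, but it lies in $V(X_t)$, where Lemma \ref{lem:reflect} holds uniformly. Hence the last expression is at most
\[
\|F_s(\omega_t^-)u_t\|\,\|u_{t-1}\|\approx\|F_s(\omega_t^+)u_t\|\,\|u_{t-1}\|\approx\|u_{t+1}\|\,\|u_{t-1}\|\le n_{t+1}n_{t-1}.
\]
Also $n_t^2\approx\|u_t\|^2$ by \eqref{eq:step1}. The numbers $n_t$ do not depend on $s$, so we may take
\[
s=\min\big(t-1,\ S,\ \lfloor\log(1/\delta_t)/(2K_1)\rfloor\big),
\]
which is at least $1$ for small $r$. This proves \eqref{eq:convex}.

\emph{Step 4: control of $v_t$.} The single vector case of Lemma \ref{lem:reflect} and \eqref{eq:discard} give $\|J(t+s,t)(v_t-u_t)\|\le3e^{-s/4}\|v_t\|$. With \eqref{eq:linear} this proves \eqref{eq:control}. Choose a constant $s_0$ large and then $r$ small, so that \eqref{eq:control} gives $\|v_{t+s_0}\|\le Kn_t+\frac12\|v_t\|$. Iterating this bound, and using \eqref{eq:linear} between multiples of $s_0$, proves \eqref{eq:m}.
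\end{proof}

\subsection{Completing the Proof of Proposition \ref{prop:main}}

It is likely that $X_0\in\cG$, that Lemmas \ref{lem:linear} and \ref{lem:convex} hold, and that \eqref{eq:move} holds at all integers $t\le5\ell$ for $X$, and also for $X'$ when $t\ge1$. We show that on this event, $\lambda_1(X_0)>\eps$ leads to a contradiction. We will choose integers $t_1,t_2$ large, then $r$ small, then $\rho$ small, all depending only on $C$.

\emph{Growth begins.} The matrix $A_0=\eps^{-1}\gs^2H(X_0)-\frac12I$ has top eigenvalue $\lambda\in(\frac12,\frac32]$, and $v_0/\|v_0\|$ is within $1/N$ of a corresponding unit eigenvector. By \eqref{eq:Db}, \eqref{eq:move} and the Lipschitz bound on $Db$,
\[
\|Db(X_t)-\tfrac12I-A_0\|\le K\rho t_1,\qquad t\le2t_1 .
\]
For small $\rho$ the truncation $\psi$ is thus inactive, and the same bound holds for $\|A(X_t)-A_0\|$. Let $o(1)$ denote terms that vanish as $N\to\infty$ and then $\rho\to0$, uniformly in $\eps$ and with $t_1$ fixed. Duhamel's formula and \eqref{eq:linear} give
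\[
\|v_t\|=(1+o(1))e^{\lambda t}\|v_0\|\quad(t\le2t_1),\qquad\|J(t+t_1,t)\|=(1+o(1))e^{\lambda t_1}\quad(t\le t_1).
\]
Now \eqref{eq:control} with $s=t_1$ yields $n_t\ge(1-o(1)-Ke^{-t_1/4})\|v_t\|\ge0.9\|v_t\|$ for $t\le t_1$. Also $n_t\le\|v_t\|$ and $0.9e^{1/2}>1.4$. Therefore
\[
n_0\ge0.9\|v_0\|,\qquad g_t:=n_t/n_{t-1}\ge1.4\quad(1\le t\le t_1).
\]

\emph{Growth persists.} We claim that $g_t\ge1$ for all $1\le t\le\tau$. Suppose this is known up to some $t$ with $t_1\le t<\tau$. Then \eqref{eq:m} gives $m_j\le Kn_j$ for $j\le t$, and \eqref{eq:step} gives $m_j\le Kn_{j-1}$. Dividing \eqref{eq:convex} by $n_{j-1}n_j$,
\[
g_{j+1}\ge g_j-K\big(e^{-j/4}+\ell^{-2}+\delta_j^{1/K}\big),\qquad t_1\le j\le t .
\]
Recall that $\delta_j\le re^{-(t-j)/2}$ and $t\le4\ell$. Summing over $j$,
\[
g_{t+1}\ge1.4-K\big(e^{-t_1/4}+\ell^{-1}+r^{1/K}\big)\ge1
\]
for $t_1$ large and $r$ small. This proves the claim.

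\emph{The trajectories move too fast.} By the claim and \eqref{eq:m}, $m_\tau\le Kn_\tau\le K\|v_\tau\|$. Hence
\[
\|X'_\tau-X_\tau\|\ge\delta_\tau\eps\sqrt N/K,\qquad\|X'_{\tau-t_2}-X_{\tau-t_2}\|\le e^{-t_2/2}\delta_\tau\eps\sqrt N .
\]
Take $t_2$ with $e^{-t_2/2}\le1/(2K)$. The distance between the trajectories then grows by at least $r\eps\sqrt N/(2K)$ during $[\tau-t_2,\tau]$. Since $\tau-t_2\ge1$, the bound \eqref{eq:move} for $X$ and $X'$ says that it grows by at most $8t_2\rho\eps\sqrt N$. For small $\rho$ this is a contradiction, and Proposition \ref{prop:main} follows. \qed

\section{Lower Bounds: Proofs of Theorem \ref{thm:trap} and Proposition \ref{prop:time}}

In this section all constants are absolute. We use the following standard bottleneck estimate.

\begin{lemma}\label{lem:bottle}
Let $D\subseteq\Omega\subseteq\cS$ be closed. Let $\theta\ge0$ be smooth, with $\theta=0$ on $\Omega\setminus D$ and $\theta\ge1$ on $\partial\Omega$. Start the dynamics from a subprobability measure on $\Omega\setminus D$ that is bounded by $Ze^{2\beta H}\de x$. The mass that reaches $\partial\Omega$ by time $T$ is at most
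\[
TZ\,\sup_\Omega|\cL\theta|\int_De^{2\beta H}\de x .
\]
\end{lemma}

\begin{proof}
By Dynkin's formula this mass is at most $\sup_\Omega|\cL\theta|\int_0^T\P[x_t\in D]\,\de t$. The law of $x_t$ remains bounded by the invariant measure $Ze^{2\beta H}\de x$.
\end{proof}

\subsection{A Cone over the $3$-Spin Model}

Let $\mathcal H(w)=N^{-1}\sum_{i,j,k}g_{ijk}w_iw_jw_k$, with independent standard Gaussian coefficients. We use two known facts; see \cite[Proposition 1.11 and the proof of Lemma 1.3]{Sel24} and \cite[Lemma 3]{Sub21}. Since $4.86<2\sqrt6=3E_\infty(3)$, there are $C_0,c_0>0$ such that for large $N$, with probability at least $1-e^{-c_0N}$,
\begin{equation}\label{eq:3spin}
\mathcal H\text{ is $C_0$-bounded},\qquad\lambda_{\lfloor c_0N\rfloor}\big(P_w^\perp\nabla^2\mathcal H(w)P_w^\perp\big)\ge4.86\quad\text{for all }w\in\cS .
\end{equation}
Here $\lambda_j(\cdot)$ is the $j$th largest eigenvalue of a matrix.

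Fix a smooth nondecreasing $\phi$ that equals $\frac58E-1$ for $E\le1.61$ and is constant for $E\ge1.62$. Then
\begin{equation}\label{eq:phi}
\phi'(E)(4.86-3E)+2\phi(E)\ge0.01\qquad\text{for all }E .
\end{equation}
Indeed the left side equals $1.0375-0.625E$ for $E\le1.61$, and is at least $2\phi(1.61)=0.0125$ otherwise. For $w\in\R^N\setminus\{0\}$ define
\[
\widehat w=\sqrt Nw/\|w\|,\qquad G(w)=\mathcal H(\widehat w)/N,\qquad h(w)=\|w\|^2\phi(G(w)).
\]
On the event \eqref{eq:3spin}, homogeneity gives $\|\nabla^jh(w)\|\le K\|w\|^{2-j}$ for $j\le3$. View $h$ as a function of $\|w\|^2$ and $\mathcal H(w)$, using $G=\sqrt N\,\mathcal H(w)/\|w\|^3$. For unit vectors $\xi$ orthogonal to $w$ and $\nabla\mathcal H(w)$, the chain rule gives
\begin{equation}\label{eq:cone}
\la\xi,\nabla^2h(w)\xi\ra=\phi'(G)\big(\la\xi,\nabla^2\mathcal H(\widehat w)\xi\ra-3G\big)+2\phi(G).
\end{equation}
By \eqref{eq:3spin} and \eqref{eq:phi}, $h$ has order $N$ unstable directions at every point. Yet $G\approx0$ in a typical direction, where $h$ looks like the well $-\|w\|^2$.

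\begin{proof}[Proof of Theorem \ref{thm:trap}(a) and (b)]
Let $\eta=1/400$, and choose $a,r\in(0,1]$ with $4\beta ar^2=\eta$. We take $a=r$ for part (a), and $a=1$ for part (b). For $x=(x_1,y)\in\R\times\R^{N-1}$, set
\[
w=(r\sqrt N,y),\qquad u=1-x_1/\sqrt N,\qquad H(x)=a\,h(w)+N\Psi(u).
\]
Here $\Psi$ is smooth and nondecreasing, with $\Psi=0$ for $u\le u_0$ and $\Psi'=M$ for $u\ge2u_0$. We choose the constant $u_0$ small and then $M$ large.

\emph{The landscape.} Assume \eqref{eq:3spin}. Then $H$ obeys \eqref{eq:bounded} for $j\le2$. Since $\|w\|\ge r\sqrt N$, its third derivative is at most $K(1+a/r)/\sqrt N$. So $H$ is $C$-bounded in part (a).

If $u\ge3/2$, then $H(x)\ge(M-K)N>2N$. If $2u_0\le u\le3/2$, then
\[
\|\gs H(x)\|\ge\big(M\sqrt{u(2-u)}-K\big)\sqrt N\ge\sqrt N .
\]
Finally let $u\le2u_0$. By \eqref{eq:3spin} there is a subspace of dimension at least $\lfloor c_0N\rfloor-2$, orthogonal to $w$, $\nabla\mathcal H(w)$ and $e_1$, on which the quadratic form of $\nabla^2\mathcal H(\widehat w)$ is at least $4.86$. It is tangent to $\cS$ at $x$. For a unit vector $\xi$ in it, \eqref{eq:phi} and \eqref{eq:cone} give
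\[
\la\xi,\gs^2H(x)\xi\ra=a\la\xi,\nabla^2h(w)\xi\ra-\frac aN\la(0,y),\nabla h(w)\ra+(1-u)\Psi'(u)\ge a\big(0.01-K\sqrt{u_0}\big)\ge\frac a{200}.
\]
This is the required property, because $a=(\eta/4\beta)^{1/3}$ in part (a).

\emph{The trap.} Let $s=4\beta a\|y\|^2/N$, and define
\[
\Omega=\{x_1>0,\ s\le21,\ G(w)\le1\},\qquad D=\Omega\cap\{s\ge20\ \text{ or }\ G(w)\ge1-\eta\}.
\]
For $\beta\ge C$ the product $\beta a$ is large, so $\Psi=0$ on $\Omega$. There
\[
2\beta H=\tfrac N2(s+\eta)\phi(G)\le-\tfrac3{16}Ns\le0 .
\]
Draw $x_0$ uniformly from the cap $\{x_1>0,\ s\le1\}$, independently of $\mathcal H$, and let $\mathsf v$ be the volume of this cap. For each fixed $w$ we have $G(w)\sim\cN(0,1/N)$. So $|G|\le\eta$ at $x_0$, except with probability $2e^{-\eta^2N/2}$. On this event $x_0\in\Omega\setminus D$ and $2\beta H(x_0)\ge-\frac N2(1+\eta)^2$. Hence Lemma \ref{lem:bottle} applies to this part of the initial law, with $Z=\mathsf v^{-1}e^{N(1+\eta)^2/2}$. For $\theta$ take the sum of a cutoff function of $s$ and one of $G$. On the event \eqref{eq:3spin}, $\sup_\Omega|\cL\theta|=O_\beta(N)$.

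Under $\mathsf v^{-1}\de x$ restricted to $x_1>0$, the variable $s$ has density at most $Ns^{(N-3)/2}$ on $[0,21]$. The function $se^{-3s/8}$ is at most $8/(3e)$, and it is at most $e^{-4}$ for $s\ge20$. Also $\P[G(w)\ge1-\eta]\le e^{-N(1-\eta)^2/2}$. Averaging over $\mathcal H$,
\[
Z\,\E\int_De^{2\beta H}\de x\le KN\exp\Big(\frac N2\Big[4\eta+\log\frac83-1\Big]\Big)+KNe^{-N}.
\]
The bracket is less than $-0.009$, since $\log(8/3)<0.981$. Thus for a small $c>0$, with probability at least $1-e^{-2cN}$ over $\mathcal H$, $x_0$ and the noise, \eqref{eq:3spin} holds and $x_t\in\Omega$ for all $t\le e^{cN}$. By Markov's inequality, some realization of $(\mathcal H,x_0)$ satisfies both \eqref{eq:3spin} and \eqref{eq:trap}.
\end{proof}

\subsection{A Trap without Critical Points}

\begin{proof}[Proof of Theorem \ref{thm:trap}(c)]
The map $(s,z)\mapsto(1-z-s^2,\,1+s)$ fixes $(0,1)$ and has Jacobian determinant $1$. By the disc theorem, its germ there extends to a diffeomorphism of $\R^2$ that is the identity outside a compact subset of $\{z>0\}$. Let $\Phi$ be the first coordinate of this extension. Then $\Phi$ has no critical points, equals $s$ off that compact set, and equals $1-z-s^2$ near $(0,1)$.

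Let $\Psi$ be smooth and nondecreasing, with $\Psi(u)=0$ for $|u|\le\frac14$ and $\Psi(u)=4u$ for $|u|\ge\frac12$. With $r=(4\beta)^{-1/3}$, set
\[
u=\frac{x_2}{\sqrt N},\qquad s=\frac ur,\qquad z=\frac1{r^2N}\sum_{i\ge3}x_i^2,\qquad H(x)=Nr^3\Phi(s,z)+N\Psi(u).
\]
This function is $C$-bounded by scaling. For $\beta\ge C$, the support of $\Phi-s$ on the sphere lies in two small caps around $\pm\sqrt Ne_1$. In the coordinates $(x_2,\dots,x_N)$, the gradient of $H$ on this support has norm
\[
r^2\sqrt N\,\big(\Phi_s^2+4z\Phi_z^2\big)^{1/2}\ge cr^2\sqrt N .
\]
Elsewhere $H=N(r^2u+\Psi(u))$. It follows that $\|\gs H\|\ge cr^2\sqrt N$ when $|u|\le\frac12$. When $u\ge\frac12$ we have $H>2N$. When $u\le-\frac12$, every Hessian eigenvalue equals $(4+r^2)|u|\ge1$.

On $x_1>0$ and near $(0,1)$, the Gibbs density of $(s,z)$ is proportional to $\exp\big(\frac N2(1-z-s^2+\log z)\big)$, up to bounded factors. The exponent has a strict local maximum at $(0,1)$. Let $\Omega$ correspond to a small disc around this point, and let $D$ correspond to the annulus outside the disc of half the radius. Then $\mu(D)\le e^{-cN}\mu(\Omega\setminus D)$, and $H\le N$ on $\Omega$. Apply Lemma \ref{lem:bottle} to $\mu$ conditioned on $\Omega\setminus D$. After decreasing $c$, this gives \eqref{eq:trap} for some $x_0$.
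\end{proof}

\subsection{The Running Time}

\begin{proof}[Proof of Proposition \ref{prop:time}]
Let $Q=H/(\eps N)\in[0,1]$. Then $\|\gs H\|^2=4\eps^2NQ(1-Q)$, so an $(\eps,k)$-local maximum has $Q\le0.1$ or $Q\ge0.9$. In the first case $\lambda_k=2\eps(1-2Q)>\eps$, which is excluded. Thus $E_*(\eps,k)\ge0.9\eps$.

Under the dynamics for $\pm H$, the drift of $Q$ is $k/N-Q\pm4\beta\eps Q(1-Q)$. For $+H$ this gives $\E Q(x_t)\le(kt/N)e^{4\beta\eps t}$, and Markov's inequality gives the second bound. For $-H$ it gives $\E Q(x_t)\le k/N\le1/4$, so $Q(x_t)\le1/2$ with probability at least $1/2$. By \eqref{eq:girsanov} and $\Delta H\le2\eps k$, the path law for $H$ has density
\[
\exp\Big(2\beta H(x_t)-\beta\int_0^t\Delta H(x_s)\,\de s\Big)\ge e^{-2\beta\eps kt}
\]
relative to the path law for $-H$. This gives the first bound.
\end{proof}

\end{document}
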